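# Revisiting the Relaxed State-Adversarial Return Bound via an Invariant Ball

Claude

*Autonomous unpublished manuscript*

## Abstract

Relaxed state-adversarial policy optimization trains a reinforcement learning (RL) agent on a mixture of nominal and adversarial dynamics. Its main guarantee, Theorem 2 of Lien, Hsieh, and Wang (2023), bounds the worst-case return from below by the return under the mixture, minus explicit penalties. However, the theorem is false as printed, as a three-state example with action-dependent rewards shows. We give a short proof of a corrected theorem. All the Bellman operators involved preserve one ball, and a single application of the Bellman equation then compares their fixed points. When the expected one-step reward of either policy satisfies the assumed Lipschitz condition, and in particular when rewards depend only on the state, this proves the published inequality with smaller constants. Under the published hypotheses alone, it proves the inequality with one additional term, whose coefficient is optimal.

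## 1. Introduction

An agent trained in a simulator may meet different dynamics when it is deployed. One way to prepare for this is to let an adversary move each new state to a nearby state of least value (Kuang et al., 2022). Because such training can be too conservative, Lien et al. (2023) switch the adversary off with probability $\alpha$ at each step. Their main theorem bounds the gap between the relaxed and the worst-case returns, assuming that transitions are short and that the reward is Lipschitz in the state for each fixed action. This guarantee has two limitations: (1) its proof follows the divergence of two processes over time, and (2) its hypotheses do not control the change in reward caused by choosing different actions at nearby states.

A toy example shows that the second limitation invalidates the statement. Take states $\{0,1,3\}$, actions $\{0,1\}$, reward $R(s,a)=a+s/100$, and discount factor $1/2$. Whatever the action, the nominal motion is $0\to1\to3\to3$. The agent starts at state $0$, plays action $0$ there, and plays action $1$ elsewhere. Its nominal return is $1.02$. An adversary of radius $1$ always sends state $1$ back to state $0$, so the worst-case return is $0$. The published bound (Equation 2 below, with $\alpha=\epsilon=1$, $\delta=2$, $L_r=1/100$, and no policy update) allows a gap of only $0.48$. Hence no proof of the literal statement exists, and we ask: *What is the correct bound, and can it be proved without following trajectories?*

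We answer this question with an invariant-ball argument. The results are: (1) A general bound on the gap, proved from two identities (Theorem 1). (2) The published inequality, with its first penalty halved and one summand removed, when the policy's expected reward is $L_r$-Lipschitz (Corollary 1). (3) A corrected inequality under exactly the published hypotheses (Corollary 2). (4) Examples showing that the added term is attained and that, on $\mathbb R^n$, we prove the published statement for every reward function for which it is true (Propositions 1 and 2).

## 2. Related Work

**State-Adversarial RL.** Jiang et al. (2021) related the average-case and worst-case returns in domain randomization. Kuang et al. (2022) modeled disturbed dynamics by perturbing states. Lien et al. (2023) then introduced the relaxed kernel and the bound studied here, and Wang et al. (2025) carried the relaxation to offline RL. We know of no other proof of that bound and no earlier correction.

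**Simulation Lemmas and Mixtures.** The simulation lemma (Kearns & Singh, 2002) bounds the effect of changing the transition kernel. Kakade & Langford (2002) analyzed mixtures of policies by separating the steps on which each component acts, which produces the denominator $1-\gamma(1-\alpha)$. Later, Lobel & Parr (2024) obtained a tight simulation lemma with a denominator of the same form. However, these simulation lemmas scale with the range of the reward. Asadi et al. (2018) used the Lipschitz constant of a state-only reward instead, but they required Lipschitz dynamics, which short steps do not imply.

**Reward Shaping and Bellman Residuals.** Subtracting a fixed function of the state from every value function is potential-based shaping (Ng et al., 1999). Bounding the distance to a value function by a Bellman residual is also classical (Williams & Baird, 1993). Achiam et al. (2017, Theorem 1) compared two policies through the residual of an arbitrary shaping function, and theirs is the technique closest to ours.

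Our proof borrows the free shaping function and the splitting of a mixture from these works. What we add is to build the shaping function from the reward itself. Short steps make its residual small under all the kernels at once.

## 3. Preliminaries

Consider a Markov decision process (MDP) $(\mathcal S,\mathcal A,P_0,R,\mu,\gamma)$ with $\mathcal S\subseteq\mathbb R^n$, nominal kernel $P_0$, reward $|R|\le R_{\max}$, initial distribution $\mu$, and $\gamma\in(0,1)$. We write $\|\cdot\|$ for the maximum norm on states and $\|\cdot\|_\infty$ for the supremum norm on functions. Policies are stationary, and all functions and kernels are measurable. For a policy $\pi$ and a kernel $P$, put

$$V^\pi(s|P)=\mathbb E\Big[\sum_{t\ge0}\gamma^tR(s_t,a_t)\,\Big|\,s_0=s\Big],\qquad J(\pi|P)=\mathbb E_{s\sim\mu}V^\pi(s|P).$$

The *expected reward* of $\pi$ is $r_\pi(s)=\mathbb E_{a\sim\pi(\cdot|s)}R(s,a)$. We let $d_{\rm TV}(\pi\|\tilde\pi)$ be the supremum over $s$ of the total variation distance between $\pi(\cdot|s)$ and $\tilde\pi(\cdot|s)$. Thus $\|r_\pi-r_{\tilde\pi}\|_\infty\le2R_{\max}d_{\rm TV}(\pi\|\tilde\pi)$.

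We use one textbook fact. Let $Kv(s)$ be the expectation of a bounded function $v$ after one step from $s$ under $\pi$ and $P$. Then $\|Kv\|_\infty\le\|v\|_\infty$, so the Bellman operator $v\mapsto r_\pi+\gamma Kv$ is a $\gamma$-contraction. Its iterates converge uniformly to its fixed point $V^\pi(\cdot|P)$.

## 4. Relaxed State-Adversarial Bounds

We first recall the model and the published claim. We then state a general bound and specialize it in two ways.

### 4.1. State-Adversarial MDPs and the Published Bound

**Definition 1** (Relaxed State-Adversarial Kernel)**.** Given $\pi$ and $\epsilon>0$, let $\Gamma(s)$ minimize $V^\pi(\cdot|P_0)$ over the states within distance $\epsilon$ of $s$. The worst-case kernel $P_\epsilon^\pi(\cdot|s,a)$ is the law of $\Gamma(s')$ for $s'\sim P_0(\cdot|s,a)$. For $\alpha\in[0,1]$, the relaxed kernel is

$$P_\epsilon^{\pi,\alpha}=\alpha P_0+(1-\alpha)P_\epsilon^\pi.\tag{1}$$

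**Definition 2** (Smooth Kernel and Lipschitz Reward)**.** A kernel $P$ is *$\delta$-smooth* if, for all $s$ and $a$, a sample $s'\sim P(\cdot|s,a)$ satisfies $\|s'-s\|\le\delta$ almost surely. The reward is *$L_r$-Lipschitz* if $|R(s,a)-R(s',a)|\le L_r\|s-s'\|$ for all $s,s',a$.

**Claim** (Lien et al., 2023, Theorem 2)**.** If $P_0$ is $\delta$-smooth and $R$ is $L_r$-Lipschitz, then for all $\alpha\in[0,1]$ and all policies $\pi,\tilde\pi$,

$$J(\tilde\pi|P_\epsilon^\pi)\ge J(\tilde\pi|P_\epsilon^{\pi,\alpha})-\frac{4\gamma(\epsilon+\delta)L_r\alpha}{(1-\gamma)^3}-\frac{4\big(\gamma(\epsilon+\delta)L_r+(1-\gamma)^2R_{\max}\big)d_{\rm TV}(\pi\|\tilde\pi)}{(1-\gamma)^3}.\tag{2}$$

**The issue with Equation 2.** Definition 2 compares two states under the same action. A policy may act differently at those states, so $r_\pi$ need not inherit the Lipschitz constant of $R$. The last penalty cannot compensate, because it vanishes when $\tilde\pi=\pi$.

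### 4.2. The Invariant-Ball Bound

To resolve this issue, we measure how far the expected reward is from a Lipschitz function. Write

$$G=J(\tilde\pi|P_\epsilon^{\pi,\alpha})-J(\tilde\pi|P_\epsilon^\pi).$$

**Theorem 1** (Gap Between Relaxed and Worst-Case Returns)**.** Let $P_0$ be $\delta$-smooth, and let $\pi,\tilde\pi$ be any policies. If $f:\mathcal S\to\mathbb R$ is $L$-Lipschitz and $\|r_{\tilde\pi}-f\|_\infty\le\eta$, then for every $\alpha\in[0,1]$,

$$|G|\le\frac{2\alpha\rho}{1-\gamma+\gamma\alpha},\qquad\text{where}\quad\rho=\frac{\gamma L(\epsilon+\delta)}{(1-\gamma)^2}+\frac{\gamma\eta}{1-\gamma}.\tag{3}$$

Appendix A contains the proof, which has two steps. (1) *An invariant ball*: we guess the value function by pretending that the state never moves. Because steps are short, every relaxed Bellman operator preserves the ball of radius $\rho$ around this guess. (2) *One Bellman step*: the relaxed operator equals the worst-case operator with weight $1-\alpha$, and that part contracts. The remaining part has weight $\alpha$ and contributes at most the diameter of the ball.

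**Remark 1.** The proof uses only $\|\Gamma(s)-s\|\le\epsilon$. It therefore covers every tie-breaking rule, as well as approximate minimizers such as gradient-sign attacks.

**Why is this proof simpler?** As described in Section 4.2 of Lien et al. (2023), the original argument propagates perturbations through time, quantifies the difference between state probabilities at each step, and combines this with reward differences along trajectories. Appendix A has no time index, compares no state distributions, and sums no series. It also needs no estimate of how a policy update changes the dynamics, because $\tilde\pi$ drives both processes throughout.

### 4.3. Recovering and Correcting the Published Bound

Each result below is a choice of $f$ in Theorem 1. The substitutions are in Appendix B.

**Corollary 1** (The Published Bound with Smaller Constants)**.** Let $P_0$ be $\delta$-smooth. If $r_\pi$ is $L$-Lipschitz, then

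$$|G|\le\frac{2\gamma(\epsilon+\delta)L\alpha}{(1-\gamma)^3}+\frac{4\gamma R_{\max}d_{\rm TV}(\pi\|\tilde\pi)}{1-\gamma}.\tag{4}$$

If instead $r_{\tilde\pi}$ is $L$-Lipschitz, the same bound holds without its last term. In particular, Equation 2 holds whenever $r_\pi$ or $r_{\tilde\pi}$ is $2L_r$-Lipschitz.

When the reward is $L_r$-Lipschitz and depends only on the state, Corollary 1 applies to all policies. For general rewards, define the *action spread*

$$\omega=\sup_{s,a,b}|R(s,a)-R(s,b)|.$$

**Corollary 2** (A Bound Under the Published Hypotheses)**.** If $P_0$ is $\delta$-smooth and $R$ is $L_r$-Lipschitz, then for all $\alpha\in[0,1]$ and all policies $\pi,\tilde\pi$,

$$|G|\le\frac{2\gamma(\epsilon+\delta)L_r\alpha}{(1-\gamma)^3}+\frac{\gamma\omega\alpha}{(1-\gamma)(1-\gamma+\gamma\alpha)}.\tag{5}$$

In particular, Equation 2 holds for all policies whenever $\omega\le2L_r(\epsilon+\delta)/(1-\gamma)$.

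## 5. Counterexamples and Evaluations

We evaluate the correction with two constructions, both verified in Appendix C. They take $\tilde\pi=\pi$, so they do not depend on the convention for $d_{\rm TV}$.

**Size of the Additional Term.** The last term of Equation 5 cannot be reduced, and the threshold on $\omega$ in Corollary 2 is optimal up to a factor of two.

**Proposition 1** (The Additional Term Is Attained)**.** Let $\gamma\in(0,1)$, $0<\epsilon<\delta$, and $\omega,L_r>0$. There are a three-state MDP with a $\delta$-smooth kernel, an $L_r$-Lipschitz reward of action spread $\omega$, and a policy $\pi=\tilde\pi$ such that

$$G=\frac{\gamma\omega\alpha}{(1-\gamma)(1-\gamma+\gamma\alpha)}\qquad\text{for all }\alpha\in[0,1].$$

If $\omega>4L_r(\epsilon+\delta)/(1-\gamma)$, this violates Equation 2 for all sufficiently small $\alpha>0$.

**Scope of the Published Claim.** The failure is not peculiar to one reward. On $\mathbb R^n$, every action-dependent reward admits a counterexample.

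**Proposition 2** (Rewards for Which the Claim Holds)**.** Let $\mathcal S=\mathbb R^n$ with $n\ge1$, and fix $\gamma$ and a bounded $L_r$-Lipschitz reward $R$. Equation 2 holds for all $\epsilon,\delta>0$, all $\delta$-smooth $P_0$, and all $\mu,\alpha,\pi,\tilde\pi$ if and only if $R$ does not depend on the action.

## 6. Concluding Remarks

We have bounded the gap between relaxed and worst-case returns using an invariant ball and one Bellman step. The published theorem needs an additional hypothesis or an additional term, and the same argument proves both repairs. The corrected penalty is still at most a constant times $\alpha$, so the trade-off that motivates the algorithm of Lien et al. (2023) remains. Our counterexamples do not bear on their experiments.

**Limitations and Future Work.** Our comparison with the original proof rests on the authors' account in their main text. We did not have access to their Appendix F, so we do not identify the step at which it fails. We have also not shown that the coefficient of $L$ in Equation 3 is optimal. Determining it might close the factor of two between Corollary 2 and Proposition 1.

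## Appendix A. Proof of Theorem 1

Write $r=r_{\tilde\pi}$. For $\beta\in[0,1]$, let $T_\beta v=r+\gamma K_\beta v$ be the Bellman operator of $\tilde\pi$ under $P_\epsilon^{\pi,\beta}$, and let $V_\beta$ be its fixed point.

**An invariant ball.** Every step has length at most $\epsilon+\delta$, so $\|K_\beta f-f\|_\infty\le L(\epsilon+\delta)$. The bounded function $c=r+\frac{\gamma}{1-\gamma}f$ satisfies

$$T_\beta c-c=\gamma K_\beta(r-f)+\frac{\gamma}{1-\gamma}(K_\beta f-f),$$

and the right side has norm at most $(1-\gamma)\rho$. Hence $\|v-c\|_\infty\le\rho$ implies $\|T_\beta v-c\|_\infty\le\gamma\rho+(1-\gamma)\rho=\rho$. Thus every $T_\beta$ preserves the closed ball $B$ of radius $\rho$ around $c$, and so every $V_\beta$ lies in $B$.

**One Bellman step.** Equation 1 gives $T_\alpha=\alpha T_1+(1-\alpha)T_0$, so

$$V_\alpha-V_0=\alpha\,(T_1V_\alpha-V_0)+(1-\alpha)\,(T_0V_\alpha-T_0V_0).$$

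Both $T_1V_\alpha$ and $V_0$ lie in $B$, and $T_0$ is a $\gamma$-contraction. Therefore

$$\|V_\alpha-V_0\|_\infty\le2\alpha\rho+(1-\alpha)\gamma\|V_\alpha-V_0\|_\infty.$$

Since $G=\mathbb E_\mu[V_\alpha-V_0]$, rearranging gives Equation 3. $\square$

## Appendix B. Proofs of Corollaries 1 and 2

The denominator $1-\gamma+\gamma\alpha$ is at least $1-\gamma$ and at least $\alpha$.

**Corollary 1.** Take $f=r_\pi$ and $\eta=2R_{\max}d_{\rm TV}(\pi\|\tilde\pi)$. In Equation 3, bound the denominator below by $1-\gamma$ in the $L$ term and by $\alpha$ in the $\eta$ term. This gives Equation 4. For the second assertion, take $f=r_{\tilde\pi}$ and $\eta=0$. When $L=2L_r$, each term of Equation 4 is at most the corresponding penalty in Equation 2. $\square$

**Corollary 2.** Take $f(s)=\frac12\big(\sup_aR(s,a)+\inf_aR(s,a)\big)$. Finite-valued suprema and infima of $L_r$-Lipschitz functions are $L_r$-Lipschitz, so $f$ is too. Each $R(s,a)$ is within $\omega/2$ of $f(s)$, so we may take $\eta=\omega/2$. Bounding the denominator below by $1-\gamma$ in the $L$ term gives Equation 5. If $\omega\le2L_r(\epsilon+\delta)/(1-\gamma)$, the second term of Equation 5 is at most the first. Their sum is then at most the first penalty in Equation 2. $\square$

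## Appendix C. Proofs of Propositions 1 and 2

**Proposition 1.** Let $\mathcal S=\{0,\epsilon,\epsilon+\delta\}$, $\mathcal A=\{0,1\}$, and $R(s,a)=\omega a$. Under either action, let $P_0$ move $0\to\epsilon\to\epsilon+\delta$ and fix the last state. Both conditions of Definition 2 hold. Start at state $0$, and let $\pi$ play action $0$ there and action $1$ elsewhere.

The nominal value is $\gamma\omega/(1-\gamma)$ at state $0$ and $\omega/(1-\gamma)$ at the other two states. Since $\delta>\epsilon$, the minimizers are unique: $\Gamma(0)=\Gamma(\epsilon)=0$ and $\Gamma(\epsilon+\delta)=\epsilon+\delta$. Under the relaxed kernel, the process therefore leaves state $0$ with probability $\alpha$ per step and never returns. The worst-case return is $0$, and

$$G=\omega\sum_{t\ge0}\gamma^t\big(1-(1-\alpha)^t\big)=\frac{\gamma\omega\alpha}{(1-\gamma)(1-\gamma+\gamma\alpha)}.$$

As $\alpha\downarrow0$, we have $G/\alpha\to\gamma\omega/(1-\gamma)^2$. Equation 2 requires $G/\alpha\le4\gamma(\epsilon+\delta)L_r/(1-\gamma)^3$, and the last assertion follows. $\square$

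**Proposition 2.** If $R$ does not depend on the action, Corollary 1 gives Equation 2. Otherwise, choose a state $y$ and actions $a,b$ with $g=R(y,a)-R(y,b)>0$. Take $\delta=\epsilon$ with $2L_r\epsilon<g$, and let $P_0$ fix every state. Start at a state $x$ with $\|x-y\|=\epsilon$. Let $\pi=\tilde\pi$ play $b$ at $y$ and $a$ elsewhere.

Then $V^\pi(\cdot|P_0)=r_\pi/(1-\gamma)$. This function is lower semicontinuous, so the minima in Definition 1 exist. Every $s\ne y$ within distance $2\epsilon$ of $y$ satisfies

$$r_\pi(s)\ge R(y,a)-2L_r\epsilon>r_\pi(y).$$

Hence $\Gamma(x)=\Gamma(y)=y$. The nominal process stays at $x$, while the worst-case process is at $y$ from time $1$ onward. For $\alpha=1$,

$$G=\frac{\gamma\big(r_\pi(x)-r_\pi(y)\big)}{1-\gamma}\ge\frac{\gamma(g-L_r\epsilon)}{1-\gamma}.$$

Equation 2 requires $G\le8\gamma\epsilon L_r/(1-\gamma)^3$, which fails for sufficiently small $\epsilon$. $\square$
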